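\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimal Linear Sampling for Wiener Phase Noise Channels\\ with Rectangular Pulses at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wiener phase noise channel with rectangular pulses and fixed linewidth is studied when the receiver takes $m$ linear samples per symbol. The sampling filters are arbitrary and may span the whole codeword, but they do not depend on the received signal. For every $m\ge2$ and every time resolution, the capacity at high signal-to-noise ratio (SNR) is determined to within $O(\log\log\SNR)$. At a time resolution of order $\SNR^{-1/2}$, Ghozlan and Kramer achieved the pre-log $3/4$ with order $\SNR^{1/2}$ samples per symbol. It is shown that at this resolution, with $m=\SNR^{\gamma+o(1)}\ge2$, the capacity pre-log is exactly $\min\{7/12+\gamma/2,\,3/4\}$. Thus $\SNR^{1/3}$ samples per symbol achieve $3/4$, and the exponent $1/3$ cannot be reduced. Two samples per symbol achieve $7/12$, and no fixed number achieves more. The same pre-log holds for the continuous-time channel.
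\end{abstract}

\section{Introduction}
The phase of a free-running oscillator drifts randomly, and a Wiener process is the standard description of this drift for both electronic oscillators \cite{Demir} and lasers \cite{Foschini}. At high signal-to-noise ratio (SNR) the drift within a single symbol matters, so the achievable rate depends on how the receiver samples.

For the \emph{discrete-time} channel with one sample per symbol, the capacity pre-log is $1/2$ \cite{Lapidoth}. Ghozlan and Kramer \cite{GK14} considered a model with $L$ equally spaced samples per symbol that neglects the fading caused by the receive filter. They proved that $L=\lceil\beta\sqrt{\SNR}\rceil$, where $\beta$ is the linewidth, supports the rate $\frac34\log\SNR-O(1)$. For $L=\SNR^\alpha$ with $0\le\alpha\le1$, Barletta and Kramer \cite{BKupper} bounded the pre-log of this model by $(1+\alpha)/2$, and Barletta and Rini \cite{BR17} showed that it equals $\min\{(1+\alpha)/2,3/4\}$. Linewidths that scale with the SNR are treated in \cite{BR20}.

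For the \emph{continuous-time} channel with an integrate-and-dump receiver, amplitude modulation achieves the pre-log $1/2$ with order $\SNR^{1/2}$ samples per symbol \cite{GK13}, and even with order $\SNR^{1/3}$ \cite{GK17,BKlower}. With phase modulation added, the pre-log is at least $\min\{2\alpha,(1+\alpha)/2,3/4\}$ for $0<\alpha<1$ \cite{BKlower}. All these results use order $\SNR^{1/2}$ samples per symbol to reach $3/4$. It was asked in \cite[Sec.~III]{GK14} whether a different receiver could obtain the amplitude pre-log $1/2$ from one sample per symbol, so that three samples would give $3/4$.

In this paper we separate the time resolution $1/L$ from the number $m$ of samples per symbol, and we optimize over all linear samplers that are fixed before transmission. Such an optimization was carried out for time-invariant Gaussian channels in \cite{CGE}. We strengthen the theorem of \cite{GK14} by showing that its channel and its input support $\frac34\log\SNR-O(1)$ with $m=\lceil\SNR^{1/3}\rceil$, and that no input and no such sampler can reduce the exponent $1/3$. More generally, we find the capacity to within $O(\log\log\SNR)$ for all $L$ and all $m\ge2$. At the resolution of \cite{GK14}, amplitude modulation with any fixed number of samples has pre-log $1/3$. The question above therefore has a negative answer for these samplers, whatever processing follows them. Linearity is needed here, since the energy statistic used in \cite{GK13,GK14} is a single nonlinear sample with pre-log $1/2$.

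Our lower bound builds on the window lengths found in \cite{GK14,GK17,BKlower}, namely $\SNR^{-1/3}$ for the amplitude and $\SNR^{-1/2}$ for the phase. For $m\approx\SNR^{1/3}$ it is in essence a combination of those receivers. The main contribution is the upper bound, which must cover filters of any shape and duration.

Section~\ref{sec:model} describes the channel and the samplers, and Section~\ref{sec:main} states the results. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:conc} concludes.

\section{Channel Model}
\label{sec:model}
Logarithms are natural, $j=\sqrt{-1}$, and $X^n=(X_1,\ldots,X_n)$. We write $H$ for entropy, $\ent$ for differential entropy, $\Id$ for the identity matrix and $\preceq$ for the semidefinite order. The Euclidean norm of a vector or array is $|\cdot|$.

The discrete-time model of \cite{GK14} is
\begin{align}
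Y_k=X_{\lceil k/L\rceil}\,\Delta\,e^{j\Theta_k}+N_k,\qquad k=1,\ldots,nL,
\label{eq:model}
\end{align}
where $\Delta=1/L$ and the $N_k$ are independent and identically distributed (i.i.d.) circularly-symmetric complex Gaussian with variance $\Delta$. The phase $\Theta_1$ is uniform, and the increments $\Theta_{k+1}-\Theta_k$ are i.i.d. $\mathcal N(0,2\pi\beta\Delta)$. The input, the phase noise and the additive noise are independent. The input satisfies
\begin{align}
\frac1n\sum_{k=1}^n\E|X_k|^2\le P,
\label{eq:power}
\end{align}
and with our normalization $\SNR=P$. We write $X_{A,k}=|X_k|$ and $\Phi_{X,k}=\arg X_k$.

It is convenient to place the samples on the time axis. Let $\Theta(t)$ be a Wiener process with uniform initial phase and variance $2\pi\beta$ per unit time, and let $X(t)=X_k$ on $[k-1,k)$. We may take $\Theta_k=\Theta(t_k)$ with $t_k=(k-\frac12)\Delta$, because this gives the same law modulo $2\pi$. With $Y(t_k)=Y_k/\Delta$, the model reads
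\begin{align}
Y(t)=X(t)e^{j\Theta(t)}+N(t).
\label{eq:wave}
\end{align}
Let $\mu$ put mass $\Delta$ on each $t_k$, and let $\cH$ be the space of complex functions in $L^2(\mu)$, with norm $\|\cdot\|$. The noise is white, in the sense that $\int h^*N\,d\mu$ is circularly-symmetric Gaussian with variance $\|h\|^2$ for each $h\in\cH$. We also allow $L=\infty$. This means that $\Delta=0$, that $\mu$ is Lebesgue measure on $[0,n)$, and that (\ref{eq:wave}) is the continuous-time channel.

A \emph{sampler with $m$ samples per symbol} is a list of at most $mn$ functions $h_i\in\cH$. Its output $\Z$ has the entries
\begin{align}
Z_i=\int h_i^*(t)\,Y(t)\,d\mu(t).
\end{align}
For finite $L$ these are arbitrary linear combinations of $Y_1,\ldots,Y_{nL}$. The $h_i$ are deterministic, but they may depend on $n$, $P$, $L$, $\beta$ and the input distribution. The choice $m=L$ includes the receiver that keeps all the outputs of (\ref{eq:model}).

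The \emph{filtered model} of \cite{GK13} replaces $Y_k$ by the integral of the continuous-time signal over $[(k-1)\Delta,k\Delta)$. A sampler for that model takes linear combinations of these integrals, so it is a special sampler for $L=\infty$.

\section{Capacity at High SNR}
\label{sec:main}
Define
\begin{align}
C(\SNR,L,m)=\limsup_{n\to\infty}\frac1n\sup I(X^n;\Z),
\end{align}
where the supremum is over the inputs satisfying (\ref{eq:power}) and the samplers with $m$ samples per symbol. Define also
\begin{align}
R_A&=\frac12\log\min\left\{\SNR,\ m\left(\SNR^{2/3}+\frac{\SNR}{L}\right)\right\},\\
R_\Phi&=\frac12\log\min\left\{L,\ \sqrt{\SNR}\right\}.
\end{align}

\begin{theorem}
\label{thm:main}
For every $\beta>0$ there are constants $c$ and $P_0$, depending only on $\beta$, such that the following holds for all $\SNR\ge P_0$, all $L\in\{1,2,\ldots,\infty\}$ and all integers $m\ge1$.

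(i) Let $m\ge2$. Let $X^n$ be i.i.d., with $\Phi_{X,k}$ uniform and independent of $X_{A,k}$, and with $X_{A,k}^2-P/2$ exponential with mean $P/2$. Then there are samplers with $m$ samples per symbol such that
\begin{align}
\liminf_{n\to\infty}\frac1nI(X^n;\Z)\ge R_A+R_\Phi-c.
\label{eq:lower}
\end{align}

(ii) For every $n$, every input satisfying (\ref{eq:power}) and every sampler with $m$ samples per symbol,
\begin{align}
\frac1nI(X^n;\Z)&\le R_A+R_\Phi+\frac32\log\log\SNR+c,\label{eq:upper}\\
\frac1nI(X_A^n;\Z|\Phi_X^n)&\le R_A+\frac32\log\log\SNR+c.\label{eq:upperA}
\end{align}
\end{theorem}

The input in (i) is the one used in \cite{GK14}. Taking $m\ge L$ recovers the theorem of \cite{GK14} and the pre-log found in \cite{BR17}. Smaller values of $m$ give the following.

\begin{corollary}
\label{cor:main}
Fix $\beta>0$. Consider the model (\ref{eq:model}) or the filtered model with $L=\lceil\beta\sqrt{\SNR}\rceil$, or the continuous-time channel.
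\begin{enumerate}
\item The rate $\frac34\log\SNR-O(1)$ is achievable with $m=\lceil\SNR^{1/3}\rceil$. It requires $m=\Omega(\SNR^{1/3}/\log^3\SNR)$.
\item If $m\ge2$ and $\log m/\log\SNR\to\gamma$, then
\begin{align}
\lim_{\SNR\to\infty}\frac{C(\SNR,L,m)}{\log\SNR}=\min\left\{\frac7{12}+\frac\gamma2,\ \frac34\right\}.
\label{eq:prelog}
\end{align}
\item For fixed $m\ge1$, the largest pre-log of $\frac1nI(X_A^n;\Z)$, over all samplers and all inputs with $\Phi_X^n$ independent of $X_A^n$, is $1/3$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In all three cases $R_A=\frac12\log\min\{P,mP^{2/3}\}+O(1)$ and $R_\Phi=\frac14\log P+O(1)$. For the filtered model we use the upper bounds for $L=\infty$ and the remark at the end of Section~\ref{sec:lower}. The first two statements then follow from (\ref{eq:lower}) and (\ref{eq:upper}). In the third, independence gives $I(X_A^n;\Z)\le I(X_A^n;\Z|\Phi_X^n)$, so (\ref{eq:upperA}) applies. The matching lower bound is (\ref{eq:amp}) below with $M=1$.
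\end{IEEEproof}

For comparison, the model (\ref{eq:model}) with $L=\SNR^\gamma$ equally spaced samples has pre-log $(1+\gamma)/2$ when $\gamma\le1/3$. This is less than (\ref{eq:prelog}) by $1/12$.

In the proofs, $P\ge P_0$ is large and $c$ denotes a positive constant that depends only on $\beta$ and may change from line to line.

\section{Lower Bound on Capacity}
\label{sec:lower}
The chain rule and the independence of the input symbols give
\begin{align}
I(X^n;\Z)\ge\sum_{k=1}^nI(X_{A,k};\Z)+\sum_{k=2}^nI(\Phi_{X,k};\Z|X_A^n,\Phi_X^{k-1}).
\label{eq:chain}
\end{align}
We spend at most $m-1$ samples per symbol on the first sum and one on the second. All averages below are taken with respect to $\mu$.

\subsection{Amplitude Modulation}
Let $\delta\le1$ be the smallest multiple of $\Delta$ that is at least $P^{-1/3}$, with $\delta=P^{-1/3}$ if $L=\infty$. Starting at time $k-1$, place $M\le1/\delta$ consecutive windows of length $\delta$. The average of $Y$ over window $i$ is
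\begin{align}
Z_{k,i}=X_kG_i+\tilde N_i,
\end{align}
where $G_i$ is the average of $e^{j\Theta}$ and $\tilde N_i$ has variance $1/\delta$. The $|G_i|$ are i.i.d., since they depend on phase increments over disjoint windows.

If $\delta=\Delta$, then $|G_i|=1$. Otherwise $\delta\le2P^{-1/3}$. The quantity $1-|G_i|^2$ is the average of $1-\cos(\Theta(s)-\Theta(t))$ over pairs $(s,t)$ in the window. By Jensen's inequality, its mean is at most $\pi\beta\delta$ and its second moment is at most $3(\pi\beta\delta)^2$. In both cases
\begin{align}
\E|G_1|^2\ge\frac12,\qquad\Var|G_1|^2\le\frac{c}{P\delta}.
\label{eq:G}
\end{align}
We estimate $X_{A,k}^2$ by
\begin{align}
V_k=\frac1{\E|G_1|^2}\left(\frac1M\sum_{i=1}^M|Z_{k,i}|^2-\frac1\delta\right).
\end{align}
The noise is circularly symmetric, so the $|Z_{k,i}|$ are i.i.d. given $X_k$. Moreover, $\E[V_k|X_k]=X_{A,k}^2$. Therefore
\begin{align}
\E(V_k-X_{A,k}^2)^2\le\frac4M\left(\E[X_{A,k}^4]\Var|G_1|^2+\frac{2P}\delta+\frac1{\delta^2}\right)\le\frac{cP}{M\delta}.
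\end{align}
Since $\ent(X_{A,k}^2)=\log(eP/2)$, the Gaussian bound on entropy yields
\begin{align}
I(X_{A,k};\Z)\ge\ent(X_{A,k}^2)-\ent(X_{A,k}^2-V_k)\ge\frac12\log(PM\delta)-c.
\label{eq:amp}
\end{align}
Choose $M=\min\{m-1,\lfloor1/\delta\rfloor\}$. Then $M\delta\ge\frac12\min\{m\delta,1\}$. Also $\delta\ge\frac12(P^{-1/3}+\Delta)$, so the right side of (\ref{eq:amp}) is at least $R_A-c$.

\subsection{Phase Modulation}
Let $\delta'$ be the smallest multiple of $\Delta$ that is at least $P^{-1/2}$, with $\delta'=P^{-1/2}$ if $L=\infty$. We take one sample that straddles the symbol boundary:
\begin{align}
Z_k^\circ=\frac1{\delta'}\int_{|t-(k-1)|<\delta'}Y\,d\mu=X_{k-1}G^-+X_kG^++\tilde N.
\end{align}
Here $G^\pm$ are the averages of $e^{j\Theta}$ over the two half-windows, and $\tilde N$ has variance $2/\delta'$. Let $U_k=|X_{k-1}+X_k|$. Since $\E|G^\pm-e^{j\Theta(k-1)}|^2\le2\pi\beta\delta'$, we have
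\begin{align}
\E(|Z_k^\circ|-U_k)^2\le c\,(P\delta'+1/\delta')\le cP\delta'.
\label{eq:mse}
\end{align}
Given $(X_A^n,\Phi_X^{k-1})$, the variable $U_k^2$ is a constant plus $2X_{A,k-1}X_{A,k}$ times the cosine of a uniform angle. Such a cosine has differential entropy $\log(\pi/2)$. Hence
\begin{align}
I(\Phi_{X,k};\Z|X_A^n,\Phi_X^{k-1})
&\stackrel{(a)}{\ge}\ent(U_k|X_A^n,\Phi_X^{k-1})-\ent(U_k-|Z_k^\circ|)\nonumber\\
&\stackrel{(b)}{\ge}\E\log(\pi X_{A,k-1}X_{A,k})-\E\log(2U_k)-\tfrac12\log(cP\delta')\nonumber\\
&\stackrel{(c)}{\ge}\tfrac12\log(1/\delta')-c\ \ge\ R_\Phi-c.
\label{eq:phase}
\end{align}
Step $(a)$ is data processing, $(b)$ uses a change of variables and (\ref{eq:mse}), and $(c)$ uses $X_{A,k}^2\ge P/2$ and $\E U_k^2=2P$. The last inequality holds because $\delta'\le P^{-1/2}+\Delta$. Inserting (\ref{eq:amp}) and (\ref{eq:phase}) in (\ref{eq:chain}) proves (\ref{eq:lower}).

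The argument also applies to the filtered model with $L=\lceil\beta\sqrt P\rceil$. We use the same windows and take Lebesgue averages. The bounds (\ref{eq:G}) hold because $\delta\le2P^{-1/3}$ for large $P$.

\section{Upper Bound on Capacity}
\label{sec:upper}
We first give the receiver a quantized version of the input, whose entropy accounts for the right side of (\ref{eq:upper}). We must then show that the samples carry only $O(1)$ further nats per symbol. For this purpose a genie reveals the phase noise at about $m\log^3P$ points per symbol. The points are chosen so that no interval between them has much influence on $\Z$. The remaining phase noise then masks small shifts of $\Z$ about as well as Gaussian noise with the same covariance would.

We assume that $L$ is finite until Section~\ref{sec:finish}. No constant depends on $L$, $m$ or $n$.

\subsection{Quantizing the Input}
View $\cH$ as a real Hilbert space. The sampler output is a function of the coordinates of $Y$ along $D\le2mn$ orthonormal vectors. Let $\Pi:\cH\to\mathbb R^D$ be the coordinate map, so that $\Pi\Pi^*=\Id$. After scaling by $2$, we may assume that
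\begin{align}
\Z=\Pi\big(2Xe^{j(\Theta'+\Theta'')}\big)+N'+N''.
\end{align}
Here $N'$ and $N''$ are standard Gaussian vectors, and $\Theta'$ and $\Theta''$ are Wiener processes with variance $\sigma^2=\pi\beta$ per unit time and $\Theta''(0)=0$. All four are independent.

\emph{Phases.} Let $\omega=\min\{L,\sqrt P\}$. Write $\Phi_{X,k}=\tilde\Phi_k+\phi_k$, where $\tilde\Phi_k$ takes $\lceil2\pi\sqrt\omega\rceil$ values and $|\phi_k|\le\omega^{-1/2}$. Then
\begin{align}
H(\tilde\Phi^n)\le n(R_\Phi+c).
\label{eq:Hphi}
\end{align}

\emph{Amplitudes.} Let $a_k=\lfloor2|X_k|\rfloor$. We attach a label $S_k$ to $a_k$, and we use the fact that a nonnegative integer random variable with mean $x$ has entropy at most $\log(1+x)+1$.

If $m(P^{2/3}+P\Delta)\ge P$, let $S_k=a_k$ and call every symbol \emph{inactive}. Then $H(S^n)\le n(R_A+c)$ by (\ref{eq:power}) and Jensen's inequality.

Otherwise $m<P^{1/3}$, and we define
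\begin{align}
m'=m\log^3P,\qquad g(a)=\sqrt{m'}\,\big(a^{2/3}+a\sqrt\Delta\big),\qquad\kappa(a)=a^{-2/3}+\Delta.
\end{align}
Call symbol $k$ \emph{active} if $P^{1/3}<a_k\le P$, and inactive if not. The label $S_k$ consists of one bit that records this, together with the integer $\lfloor g(a_k)\rfloor$ for an active symbol or $a_k$ for an inactive one. This integer is at most $P^{1/3}+a_k^2/P+g(a_k)$. Its mean, averaged over $k$, is thus at most $P^{1/3}+4+g(2\sqrt P)$. In both cases we obtain
\begin{align}
H(S^n)\le n\left(R_A+\tfrac32\log\log P+c\right).
\label{eq:HS}
\end{align}

For an active symbol, let $b_k$ be the smallest integer in $(P^{1/3},P]$ with label $S_k$. Then $0\le g(a_k)-g(b_k)<1$, which implies $a_k\le2b_k$ for large $P$. On $[b_k,2b_k]$ we have $g'\ge\frac12\sqrt{m'\kappa(b_k)}$. It follows that
\begin{align}
b_k\le a_k\le\min\{2b_k,P\},\qquad(a_k-b_k)^2\kappa(b_k)\le\frac4{m'},\qquad\frac{a_k-b_k}{b_k}\le\frac2m.
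\label{eq:close}
\end{align}
The third bound follows from the second, because $b_k^{-2/3}\le P^{-2/9}\le m^{-1/2}$.

\emph{Absorbing the errors.} Extend $a_k$ and $\tilde\Phi_k$ to step functions of $t$. On $[k-1,k)$ define
\begin{align}
\psi(t)=\phi_k\min\{1,\,2\omega\operatorname{dist}(t,\mathbb Z)\},\qquad r(t)=2X(t)-a_ke^{j(\tilde\Phi_k+\psi(t))}.
\end{align}
The function $\psi$ is continuous, $\psi(0)=0$, and $\int_0^n(\psi')^2dt\le4n$. If $\omega=L$, then $\psi=\phi_k$ at every sample time of symbol $k$. If $\omega=\sqrt P<L$, this fails on a set of $\mu$-measure at most $1/\omega+2\Delta\le3/\omega$ per symbol. In either case
\begin{align}
\E\|r\|^2\le2n+\frac6P\sum_k\E a_k^2\le26n.
\end{align}
Let $\Xi=\Theta''+\psi$. Then $\Z=\Z'+\Z''$, where
\begin{align}
\Z'=\Pi\big(a\,e^{j(\tilde\Phi+\Xi)}e^{j\Theta'}\big)+N',\qquad\Z''=\Pi\big(r\,e^{j(\Theta'+\Theta'')}\big)+N''.
\end{align}
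With $\mathcal S=(\tilde\Phi^n,S^n)$ we have
\begin{align}
I(X^n;\Z)&\stackrel{(a)}{\le}H(\mathcal S)+I(X^n;\Xi|\mathcal S)+I(X^n;\Z'|\mathcal S,\Xi)+I(X^n;\Z''|\mathcal S,\Xi,\Z')\nonumber\\
&\stackrel{(b)}{\le}H(\tilde\Phi^n)+H(S^n)+\frac{2n}{\sigma^2}+I(a^n;\Z'|\mathcal S,\Xi)+13n.
\label{eq:reduce}
\end{align}
Step $(a)$ uses data processing and the chain rule. In $(b)$, we bounded $I(X^n;\Xi|\mathcal S)$ by the mean divergence of the law of $\Theta''+\psi$ given $X^n$ from the law of $\Theta''$. By the Cameron--Martin formula, this divergence is $\int(\psi')^2dt/(2\sigma^2)$. We bounded the last term by $\ent(\Z'')-\ent(N'')\le\frac12\E\|r\|^2$.

In view of (\ref{eq:Hphi}) and (\ref{eq:HS}), the bound (\ref{eq:upper}) follows if we show, for each value of $(\mathcal S,\Xi)$, that
\begin{align}
I(a^n;\Z')\le cn.
\label{eq:goal}
\end{align}
We prove this for every law of the active amplitudes that obeys (\ref{eq:close}). The bound (\ref{eq:upperA}) then follows too: condition on $\Phi_X^n$ throughout and take $\tilde\Phi_k=\Phi_{X,k}$ and $\psi=0$, which removes the term $H(\tilde\Phi^n)$.

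Fix a value of $(\mathcal S,\Xi)$. The active set, the $b_k$ and the inactive amplitudes are now known, while $(\Theta',N')$ has its original law and is independent of $a^n$. If no symbol is active, then (\ref{eq:goal}) is trivial, so we assume $m<P^{1/3}$. Multiplication by $e^{j(\tilde\Phi+\Xi)}$ is an orthogonal map of $\cH$, and we absorb it into $\Pi$. Dropping the primes, we are left with the channel
\begin{align}
\Z=\Pi\big(a\,e^{j\Theta}\big)+N,\qquad N\sim\mathcal N(0,\Id),
\label{eq:reduced}
\end{align}
where $\Theta$ has variance $\sigma^2$ per unit time.

\subsection{Phase Noise in One Cell}
A \emph{cell} is a half-open dyadic interval $J$ inside an active symbol. Its length is $|J|$, and $a_J,b_J$ denote the values $a_k,b_k$ of that symbol. In this subsection we condition on $\Theta$ at the two endpoints of $J$. Then $\Theta$ is a known linear function plus a Brownian bridge $B$ on $J$. At the finitely many sample times in $J$ we can write $B(t)=e_t^T\xi_J$, where $\xi_J$ is a standard Gaussian vector and $|e_t|^2\le\sigma^2|J|/4$. Gradients are taken with respect to $\xi_J$. For $h\in\cH$ let
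\begin{align}
f_h=\operatorname{Re}\int_Jh^*e^{j\Theta}\,d\mu.
\end{align}
We write $\|U\|_p=(\E|U|^p)^{1/p}$ for a random array $U$.

\begin{lemma}
\label{lem:cell}
The following bounds hold for all endpoint values.

(i) For all $h\in\cH$ and $b>0$,
\begin{align}
(\E f_h)^2\le c\,\kappa(b)\left(\|h1_J\|^2+b^2\Var f_h\right).
\label{eq:cell1}
\end{align}

(ii) Let $\lambda\ge2$ and $\sigma^2|J|\le1/\lambda$. Let $F$ be a vector whose entries have the form $f_h$, and let $V=\tr\Cov F$. Then, for an absolute constant $c_0\ge1$,
\begin{align}
\E|\nabla F|^2\ge V,\qquad\|\nabla F\|_4^2\le c_0V,\qquad\|\nabla^2F\|_{2\lambda}^2\le c_0V.
\label{eq:cell2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\delta=|J|$ and rescale $J$ to $[0,1)$, keeping the masses of $\mu$. The bridge has covariance $\sigma^2\delta K(s,t)$, where $K(s,t)=\min(s,t)(1-\max(s,t))$. We have $f_h=\int(\alpha_1\sin B+\alpha_2\cos B)\,d\mu$ for real functions with $|\alpha_1|,|\alpha_2|\le|h|$. Define
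\begin{align}
d\nu_p=\alpha_p(t)\,e^{-\Var B(t)/2}\,d\mu\quad(p=1,2),\qquad Q_q(\nu)=\iint K(s,t)^q\,d\nu(s)\,d\nu(t).
\end{align}
The Hermite expansion of $e^{jB}$ shows that $\E f_h=\int d\nu_2$. It also shows that the component of $f_h$ of degree $q\ge1$ has variance
\begin{align}
V_q=\frac{(\sigma^2\delta)^q}{q!}\,Q_q(\nu_p),
\label{eq:chaos}
\end{align}
where $p=1$ for odd $q$ and $p=2$ for even $q$.

Let $\rho(s)=s(1-s)$. We claim that $K^q$ is the Green function of the form
\begin{align}
\cD_q(y,z)=\int_0^1\left(\frac{y'z'}{q\rho^{q-1}}+\frac{(q-1)\,yz}{\rho^q}\right)ds.
\end{align}
Indeed, for $y=K(\cdot,t)^q$ the function $y'/(q\rho^{q-1})$ equals $(1-t)^q(1-s)^{1-q}$ for $s<t$ and $-t^qs^{1-q}$ for $s>t$. It jumps by $-1$ at $t$, and elsewhere its derivative is $(q-1)y/\rho^q$. Integration by parts gives $\cD_q(y,z)=z(t)$ for every Lipschitz $z$ with $z(0)=z(1)=0$.

For a finitely supported signed measure $\nu$, put $y_q=\int K(\cdot,t)^qd\nu(t)$. Then $\cD_q(y_q,y_q)=\int y_q\,d\nu=Q_q(\nu)$. For $z$ as above with $\cD_q(z,z)<\infty$, the Cauchy--Schwarz inequality gives
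\begin{align}
\Big(\int z\,d\nu\Big)^2\le Q_q(\nu)\,\cD_q(z,z).
\label{eq:green}
\end{align}

To prove (i), let $\tau=b^{-2/3}$, $d(s)=\min(s,1-s)$ and $z=\min\{1,(\delta d/\tau)^2\}$. Since $\rho\ge d/2$ and $z\le\delta d/\tau$, we have
\begin{align}
\cD_2(z,z)\le\int_0^1\left(\frac{(z')^2}d+\frac{4z^2}{d^2}\right)ds\le\frac{8\delta^2}{\tau^2}.
\end{align}
By (\ref{eq:chaos}) and (\ref{eq:green}), $(\int z\,d\nu_2)^2\le16\Var f_h/(\sigma^4\tau^2)$. In the original time scale, $1-z$ vanishes except within distance $\tau$ of the endpoints of $J$. That set has $\mu$-measure at most $2(\tau+\Delta)$, so $(\int(1-z)\,d\nu_2)^2\le2(\tau+\Delta)\|h1_J\|^2$. Since $\tau+\Delta=\kappa(b)$ and $\tau^{-2}\le b^2\kappa(b)$, these two bounds give (\ref{eq:cell1}).

To prove (ii), note that $\rho\le1/4$ implies $\cD_p(z,z)\le(q/p)4^{p-q}\,\cD_q(z,z)$ for $p\le q$. Applying (\ref{eq:green}) with index $p$ and $z=y_q$ gives $Q_q(\nu)\le(q/p)4^{p-q}Q_p(\nu)$. Thus $V_q\le(\sigma^2\delta/4)^{q-p}V_p/(q-1)!$, with $p$ as in (\ref{eq:chaos}). Sum over the entries of $F$, and now let $V_q=\E|F_q|^2$, where $F_q$ is the component of $F$ of degree $q$. We obtain
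\begin{align}
V_q\le\frac{(4\lambda)^{2-q}}{(q-1)!}\,V,\qquad q\ge2.
\label{eq:decay}
\end{align}
We have $\E|\nabla F_q|^2=qV_q$ and $\E|\nabla^2F_q|^2=q(q-1)V_q$. In particular, $\E|\nabla F|^2=\sum_qqV_q\ge V$. Gaussian hypercontractivity \cite[Ch.~5]{Janson} states that $\|U\|_p\le(p-1)^{q/2}\|U\|_2$ for $p\ge2$ and every polynomial $U$ of degree $q$ in Gaussian variables. Minkowski's inequality extends this to arrays of polynomials. Therefore
\begin{align}
\|\nabla F\|_4\le\sum_{q\ge1}\sqrt{3^{q-1}qV_q},\qquad\|\nabla^2F\|_{2\lambda}\le\sum_{q\ge2}\sqrt{(2\lambda)^{q-2}q(q-1)V_q}.
\end{align}
By (\ref{eq:decay}), each series is at most an absolute constant times $\sqrt V$.
\end{IEEEproof}

\subsection{An Adaptive Genie}
From now on let
\begin{align}
\lambda=44\log P,\qquad\epsilon=\frac1{12c_0^2\lambda}.
\label{eq:param}
\end{align}
For a partition $\cP$ of the active symbol intervals into cells, define
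\begin{align}
T_J=\Pi(1_Je^{j\Theta}),\qquad C_J=b_J^2\Cov(T_J\,|\,\Theta\text{ at the endpoints of }J),\qquad\Sigma=\Id+\sum_{J\in\cP}C_J.
\end{align}
For $w\in\mathbb R^D$ and $h=\Pi^*w$, we have $w^TT_J=f_h$ and $\|h\|=|w|$. Also $|f_h|\le\|h1_J\|$, because $\mu(J)\le1$. Together with $b_J\le P$ and $\E|e^{jB(t)}-1|^2\le\sigma^2|J|/4$, this gives
\begin{align}
\Id\preceq\Sigma\preceq2P^2\,\Id,\qquad\tr C_J\le P^2\sigma^2|J|/4.
\label{eq:crude}
\end{align}

We measure the influence of a cell by $\tr(\Sigma^{-1}C_J)$. Conditioning until all influences are small is an idea from regularity lemmas for polynomial threshold functions \cite{DSTW}. Here the difficulty is that conditioning in one cell can shrink $\Sigma$ and so raise the influence of other cells. We control this with a determinant-doubling argument of the kind used for linear bandits \cite{APS}.

\begin{lemma}
\label{lem:genie}
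There is a partition $\cP$, determined by $\Theta$, with the following properties. Let $\cG$ consist of $\cP$ and the values of $\Theta$ at all integers and cell endpoints. Given $\cG$, the pieces of $\Theta$ between these points are independent Brownian bridges. Every $J\in\cP$ satisfies $\sigma^2|J|\le1/\lambda$ and $\tr(\Sigma^{-1}C_J)\le\epsilon$. The number of cells satisfies $\E|\cP|\le c\,n\,m'$.
\end{lemma}

\begin{IEEEproof}
Start with equal cells of the largest dyadic length that is at most $\min\{1,1/(\sigma^2\lambda)\}$. There are at most $cn\log P$ of them. Reveal $\Theta$ at their endpoints and at all integers, and set $W=\Id/(2P^2)$. Repeat the following steps, where $\Sigma$ always refers to the current partition and choices are made by a fixed measurable rule.
\begin{enumerate}
\item If some cell has $|J|>P^{-3}$ and $\tr(WC_J)>\epsilon$, split it into halves and reveal $\Theta$ at its midpoint.
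\item Otherwise, if some $w$ has $w^T\Sigma w=1$ and $w^TW^{-1}w>1$, replace $W$ by $W+ww^T$.
\item If neither step applies, stop.
\end{enumerate}

Step 2 at least doubles $\det W$. It increases $\tr W$ by $|w|^2\le1$. After $u$ such steps, the inequality between arithmetic and geometric means gives
\begin{align}
2^u(2P^2)^{-D}\le\det W\le(1+u/D)^D.
\end{align}
Hence Step 2 occurs at most $cD\log P$ times. Only finitely many cells can be split, so the procedure stops after a bounded number of steps. Each decision uses only revealed values. By the Markov property and induction, the pieces between revealed points are therefore independent bridges at every stage.

At the end we have $W^{-1}\preceq\Sigma$, that is, $\Sigma^{-1}\preceq W$. Thus $\tr(\Sigma^{-1}C_J)\le\epsilon$ if $|J|>P^{-3}$. For shorter cells the same bound follows from (\ref{eq:crude}) when $P$ is large.

It remains to count the splits. Fix a dyadic length $\delta$, let $n_\delta$ be the number of cells of length $\delta$ split so far, and define
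\begin{align}
\Psi=\epsilon\,n_\delta+\sum_{J\in\cP:\,|J|\ge\delta}\tr(WC_J).
\end{align}
Initially $\Psi\le D$ by (\ref{eq:crude}). Step 2 increases $\Psi$ by at most $w^T\Sigma w=1$. If $J$ is split into $J'$ and $J''$, the law of total covariance gives $\E[C_{J'}+C_{J''}\,|\,\text{past}]\preceq C_J$. So splitting a cell longer than $\delta$ does not increase $\Psi$ in conditional mean. Splitting a cell of length $\delta$ adds $\epsilon$ and removes a term larger than $\epsilon$. Splitting a shorter cell has no effect. At the end we thus have $\epsilon\,\E n_\delta\le\E\Psi\le cD\log P$.

There are at most $c\log P$ dyadic lengths in $(P^{-3},1]$. The mean number of splits is therefore at most $cD\log^3P\le cnm'$.
\end{IEEEproof}

\subsection{Fisher Information}
For a random vector $F$ with density $p$, let $\cI(F)=\E[\nabla\log p(F)\,\nabla\log p(F)^T]$. Consider the whitened output of the active symbols,
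\begin{align}
F=\Sigma^{-1/2}N+\sum_{J\in\cP}F_J,\qquad F_J=a_J\,\Sigma^{-1/2}T_J.
\label{eq:F}
\end{align}

\begin{lemma}
\label{lem:fisher}
Conditioned on any value of $(\cG,a^n)$, we have $\cI(F)\preceq c\,\Id+\cE$ for a matrix $\cE\succeq0$ with $\tr\cE\le cD/P$.
\end{lemma}

We use Gaussian integration by parts, a standard way to bound Fisher information in Malliavin calculus \cite{NN,LNP}. Since $D$ grows with $n$, a union bound over all directions is not available. We count the exceptional directions instead.

\begin{IEEEproof}
The vector $F$ is a smooth function of the standard Gaussian vector $\zeta=(N,(\xi_J)_J)$, and $F_J$ depends only on $\xi_J$. Let $\Lambda$ be the Jacobian of $F$. With $i,i'$ ranging over the coordinates of $\xi_J$, define
\begin{align}
\Gamma_J&=\sum_i(\partial_iF_J)(\partial_iF_J)^T,&\Gamma&=\Lambda\Lambda^T=\Sigma^{-1}+\sum_J\Gamma_J,\\
\Gamma_J'&=\sum_{i,i'}(\partial_i\partial_{i'}F_J)(\partial_i\partial_{i'}F_J)^T,&\Gamma'&=\sum_J\Gamma_J'.
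\end{align}
Differentiating $e^{j\Theta(t)}$ with respect to $\xi_J$ multiplies it by $je_t$, and $|e_t|\le1$. With $h=\Pi^*\Sigma^{-1/2}w$ this gives $w^T\Gamma_J'w\le a_J^2\|h1_J\|^2$. Using also $a_J\le P$, $\mu(J)\le1$ and (\ref{eq:crude}), we obtain the deterministic bounds
\begin{align}
\Gamma^{-1}\preceq2P^2\,\Id,\qquad\Gamma'\preceq P^2\,\Id,\qquad\tr\Gamma_J\le P^2,\qquad\tr\Gamma_J'\le P^2.
\label{eq:det}
\end{align}

\emph{Step 1: Integration by parts.} Fix $s\in\mathbb R^D$, and let $w=\Gamma^{-1}s$ and $v=\Lambda^Tw$. The vector field $v$ is bounded and has bounded derivatives, and $\Lambda v=s$. For smooth compactly supported $\varphi$,
\begin{align}
\E[s^T\nabla\varphi(F)]=\E[v^T\nabla_\zeta(\varphi\circ F)]=\E[\varphi(F)(\zeta^Tv-\operatorname{div}v)].
\end{align}
Thus $-s^T\nabla\log p(F)=\E[\zeta^Tv-\operatorname{div}v\,|\,F]$. Jensen's inequality and the variance formula for the Gaussian divergence \cite[Sec.~1.3]{Nualart} give
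\begin{align}
s^T\cI(F)s\le\E(\zeta^Tv-\operatorname{div}v)^2=\E|v|^2+\E\tr\big((\nabla v)^2\big)\le\E|v|^2+\E|\nabla v|^2.
\end{align}
Write $\Lambda_i=\partial_i\Lambda$. Differentiating $v=\Lambda^T\Gamma^{-1}s$ yields
\begin{align}
\partial_iv=(\Id-\Lambda^T\Gamma^{-1}\Lambda)\Lambda_i^Tw-\Lambda^T\Gamma^{-1}\Lambda_iv.
\end{align}
The matrix in parentheses is the orthogonal projection onto $\ker\Lambda$, so the two terms are orthogonal. Hence $|\partial_iv|^2\le|\Lambda_i^Tw|^2+|\Gamma^{-1/2}\Lambda_iv|^2$.

For a coordinate $i$ of $N$ we have $\Lambda_i=0$. For a coordinate of $\xi_J$, only the columns of $\Lambda_i$ that belong to $\xi_J$ can be nonzero. The corresponding block of $v$ has squared norm $w^T\Gamma_Jw$, and the sum of $\Lambda_i\Lambda_i^T$ over these coordinates is $\Gamma_J'$. Summing over $i$ and using $|v|^2=w^T\Gamma w$, we find that $\cI(F)\preceq\E A$, where
\begin{align}
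A=\Gamma^{-1}\Big(\Gamma+\Gamma'+\sum_J\tr(\Gamma^{-1}\Gamma_J')\,\Gamma_J\Big)\Gamma^{-1}.
\label{eq:A}
\end{align}

\emph{Step 2: Exceptional directions.} Let $\hat C_J=\Cov F_J$ and $\ell_J=\tr\hat C_J$. Lemma~\ref{lem:genie} and $b_J\le a_J\le2b_J$ imply
\begin{align}
\Sigma^{-1}+\sum_J\hat C_J\succeq\Id,\qquad\sum_J\hat C_J\preceq4\,\Id,\qquad\ell_J\le4\epsilon.
\label{eq:Chat}
\end{align}
Apply (\ref{eq:cell2}) to $F_J$ and to its one-dimensional projections. With $\Gamma_J^2\preceq(\tr\Gamma_J)\Gamma_J$ and the Cauchy--Schwarz inequality, we get
\begin{align}
\E\Gamma_J\succeq\hat C_J,\qquad\E\Gamma_J^2\preceq c_0^2\ell_J\hat C_J,\qquad\E\Gamma_J'\preceq c_0\hat C_J,\qquad\|\tr\Gamma_J'\|_\lambda\le c_0\ell_J.
\label{eq:mom}
\end{align}
For independent bounded symmetric random matrices $M_i$, \cite[Lemma~3.4]{Tropp} states that $\E\tr\exp(\sum_iM_i)\le\tr\exp(\sum_i\log\E e^{M_i})$. Since $\log M\preceq M-\Id$ for $M\succ0$, and $\tr\exp$ is monotone, it follows that
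\begin{align}
\E\tr\exp\Big(\sum_iM_i\Big)\le\tr\exp\Big(\sum_i\big(\E e^{M_i}-\Id\big)\Big).
\label{eq:tropp}
\end{align}
A deterministic summand $M_i$ may be kept unchanged on the right side, because then $\log\E e^{M_i}=M_i$.

Let $n_1$ be the number of eigenvalues of $\Gamma$ below $1/4$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with (\ref{eq:param}) and (\ref{eq:mom}), gives $\E e^{-\lambda\Gamma_J}\preceq\Id-\frac\lambda2\hat C_J$. By (\ref{eq:Chat}) and (\ref{eq:tropp}),
\begin{align}
\E n_1\le e^{\lambda/4}\,\E\tr e^{-\lambda\Gamma}\le e^{\lambda/4}\tr\exp\Big(-\lambda\Sigma^{-1}-\frac\lambda2\sum_J\hat C_J\Big)\le De^{-\lambda/4}.
\end{align}

Call a cell \emph{bad} if $\tr\Gamma_J'>1/\lambda$ and \emph{good} otherwise. Let $n_2$ be the number of bad cells. Since $\lambda c_0\ell_J\le1/e$, Markov's inequality gives
\begin{align}
\E n_2\le\sum_J(\lambda c_0\ell_J)^\lambda\le4\lambda c_0De^{1-\lambda}.
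\end{align}

Let $\Gamma''$ be the sum of $\Gamma_J'$ over the good cells, and let $n_3$ be the number of its eigenvalues above $8c_0+1$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E\exp(\lambda\Gamma_J'1\{J\text{ good}\})\preceq\Id+2\lambda c_0\hat C_J$. Hence $\E\tr e^{\lambda\Gamma''}\le De^{8c_0\lambda}$ by (\ref{eq:tropp}), and so $\E n_3\le De^{-\lambda}$. Altogether,
\begin{align}
\E[n_1+n_2+n_3]\le cDe^{-\lambda/4}=cDP^{-11}.
\label{eq:count}
\end{align}

\emph{Step 3: Bounding $A$.} Let $\Pi_1$ be the projection onto the eigenvectors counted by $n_1$. By (\ref{eq:det}),
\begin{align}
\Gamma^{-1}\preceq4\,\Id+2P^2\Pi_1,\qquad\Gamma^{-2}\preceq16\,\Id+4P^4\Pi_1,\qquad\Gamma'\preceq(8c_0+1)\Id+\cE_1,
\label{eq:split}
\end{align}
where $\cE_1\succeq0$ and $\tr\cE_1\le P^2(n_2+n_3)$. The first bound implies
\begin{align}
\tr(\Gamma^{-1}\Gamma_J')\le4+4P^2\,1\{J\text{ bad}\}+2P^2\tr(\Pi_1\Gamma_J').
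\end{align}
We have $\tr\Gamma_J\le P^2$ and $\sum_J\tr(\Pi_1\Gamma_J')\le P^2n_1$. The sum over $J$ in (\ref{eq:A}) is therefore at most $4\Gamma+\cE_2$, where $\cE_2\succeq0$ and $\tr\cE_2\le4P^4n_2+2P^6n_1$. Consequently,
\begin{align}
A\preceq5\Gamma^{-1}+(8c_0+1)\Gamma^{-2}+\Gamma^{-1}(\cE_1+\cE_2)\Gamma^{-1}\preceq c\,\Id+\cE_3,
\end{align}
where $\cE_3\succeq0$ and $\tr\cE_3\le cP^{10}(n_1+n_2+n_3)$ by (\ref{eq:det}) and (\ref{eq:split}). Taking expectations and using (\ref{eq:count}) proves the lemma.
\end{IEEEproof}

\subsection{Completing the Proof}
\label{sec:finish}
We now prove (\ref{eq:goal}) for the channel (\ref{eq:reduced}). The side information $\cG$ is independent of $a^n$. Given $\cG$, the contribution of the inactive symbols is independent of $(a^n,F)$, so it acts as additional noise. Hence
\begin{align}
I(a^n;\Z)\le I(a^n;\Z|\cG)\le I(a^n;F|\cG).
\label{eq:toF}
\end{align}

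Fix a value of $\cG$ and let $\bar T_J=\E T_J$. Write $F=F_0+U$, where $F_0$ is given by (\ref{eq:F}) with $b_J$ in place of $a_J$. Then $F_0$ is independent of $a^n$, and $U=\bar U+\tilde U$ with
\begin{align}
\bar U=\Sigma^{-1/2}\sum_J(a_J-b_J)\bar T_J,\qquad\tilde U=\Sigma^{-1/2}\sum_J(a_J-b_J)(T_J-\bar T_J).
\end{align}
For $w\in\mathbb R^D$ and $h=\Pi^*w$, the Cauchy--Schwarz inequality, (\ref{eq:cell1}) and (\ref{eq:close}) give
\begin{align}
\Big(\sum_J(a_J-b_J)\,w^T\bar T_J\Big)^2
\le c\sum_J(a_J-b_J)^2\kappa(b_J)\cdot\sum_J\big(\|h1_J\|^2+w^TC_Jw\big)
\le\frac{c\,|\cP|}{m'}\,w^T\Sigma w.
\end{align}
Therefore $|\bar U|^2\le c|\cP|/m'$. Given $a^n$, the terms of $\tilde U$ are independent and have mean zero. By (\ref{eq:close}) we thus have $\E[\tilde U\tilde U^T]\preceq(4/m^2)\Id$, and $\tilde U$ is uncorrelated with $\bar U$.

The factor $a_J-b_J$ is the same for all cells of a symbol. Hence $\bar U$ lies in a subspace of dimension at most $n$ that does not depend on $a^n$. Let $\Pi_0$ be the orthogonal projection onto this subspace, and let $K_0=\Pi_0+\Id/m$. Since $D\le2mn$,
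\begin{align}
K_0\preceq2\,\Id,\qquad\tr K_0\le3n,\qquad\E[U^TK_0^{-1}U]\le\frac{c\,|\cP|}{m'}+8n.
\label{eq:K}
\end{align}
Let $G\sim\mathcal N(0,K_0)$ be independent of everything else. We have
\begin{align}
I(a^n;F)&\stackrel{(a)}{\le}I(a^n;F+G)+\ent(F+G|a^n)-\ent(F|a^n)\nonumber\\
&\stackrel{(b)}{\le}\ent(U+G)-\ent(G)+\ent(F+G|a^n)-\ent(F|a^n)\nonumber\\
&\stackrel{(c)}{\le}\tfrac12\E[U^TK_0^{-1}U]+\tfrac12\E\tr\big(K_0\,\cI(F|a^n)\big)\nonumber\\
&\stackrel{(d)}{\le}\frac{c\,|\cP|}{m'}+cn,
\label{eq:final}
\end{align}
where $\cI(F|a^n)$ is the Fisher matrix of the conditional law of $F$. The steps are justified as follows.
\begin{itemize}
\item Step $(a)$ uses $\ent(F)\le\ent(F+G)$.
\item Step $(b)$ uses $I(a^n;F+G)\le I(a^n;U+G|F_0)$, which holds because $F_0$ is independent of $a^n$, and $\ent(U+G|a^n,F_0)\ge\ent(G)$.
\item Step $(c)$ bounds the first difference by the Gaussian bound on entropy and $\log\det(\Id+M)\le\tr M$ for $M\succeq0$. For the second difference we fix $a^n$ and integrate de Bruijn's identity $\frac{d}{dt}\ent(F+\sqrt t\,G)=\frac12\tr(K_0\,\cI(F+\sqrt t\,G))$ over $0\le t\le1$. We also use that adding independent noise does not increase the Fisher matrix (see \cite{Stam,Zamir}). All these quantities are finite and smooth, because $F$ is a nondegenerate Gaussian vector plus an independent bounded vector.
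\item Step $(d)$ uses (\ref{eq:K}), Lemma~\ref{lem:fisher} and $D/P\le2n$.
\end{itemize}
Averaging (\ref{eq:final}) over $\cG$ and using Lemma~\ref{lem:genie} and (\ref{eq:toF}) gives (\ref{eq:goal}). This proves Theorem~\ref{thm:main}(ii) for finite $L$.

Finally, consider the continuous-time channel, and fix $n$, the input and the sampler. For finite $L$, replace each $h_i$ by its averages over the intervals $[(k-1)\Delta,k\Delta)$, and apply the resulting sampler to (\ref{eq:model}). Use the same $\Theta(t)$, and let $N_k$ be the integral of the white noise over the $k$-th interval. The averaged filters converge to the $h_i$ in $L^2$, and $\Theta$ is continuous. The outputs therefore converge in mean square to the continuous-time outputs as $L\to\infty$.

Mutual information is lower semicontinuous under convergence in distribution, so (\ref{eq:upper}) passes to the limit. The same argument for each value of $\Phi_X^n$, followed by Fatou's lemma, gives (\ref{eq:upperA}). The proof of Theorem~\ref{thm:main} is complete.

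\section{Conclusion}
\label{sec:conc}
We determined, to within $O(\log\log\SNR)$, the capacity of the Wiener phase noise channel with rectangular pulses, fixed linewidth and $m\ge2$ non-adaptive linear samples per symbol. At a time resolution of order $\SNR^{-1/2}$, and in continuous time, the pre-log is $7/12$ for every fixed $m\ge2$. It grows linearly in $\log m/\log\SNR$ and reaches $3/4$ at $m=\SNR^{1/3}$. We have not determined the overall pre-log for $m=1$, or whether the $\log\log\SNR$ term can be removed. Samplers that adapt to the received signal are not covered by the upper bound.

\end{document}
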